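# Convex Bodies Generated by Minkowski Addition and Inverse Addition

Claude

*Autonomous unpublished manuscript*

Two convex bodies in $E_n$ with the origin in their interiors can be combined by adding either their support functions or their gauges. We ask which bodies can be approximated when both additions are applied to ellipsoids, with no limit on the number of operations. If the ellipsoids need not be centered at the origin, all these bodies can. Centered ellipsoids yield all origin-symmetric bodies if and only if $n\le 3$. For $n\ge4$ they generate a nowhere dense family of origin-symmetric bodies, as does every nowhere dense family of such bodies that is invariant under dilations. Nevertheless, the factor within which the family generated by centered ellipsoids approximates every origin-symmetric body tends to $1$. For $n\ge4$ it lies between $1+n^{-\gamma}$ and $1+1/(\sqrt n-1)$, where $\gamma$ is an absolute constant.

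*Key words:* Gauge, Inverse Addition, Minkowski Addition, Polarity, Indecomposable Polytopes, Banach–Mazur Distance.

## 1. Introduction

The *inverse sum* of two sets is the set whose gauge is the sum of their gauges. For convex sets this operation goes back to Firey [2] (see also [3]). Rubinov and Yagubov [1] made it the addition of their space of star-shaped sets, and showed that polarity is a linear map from a subspace of that space onto the space of convex sets. A convex body with the origin in its interior belongs to both spaces, and so is subject to two different additions. It is natural to ask what can be built from the simplest bodies by using the two together.

For Minkowski addition alone the answer is classical. Ellipsoids generate the zonoids, whose Banach–Mazur distance from the cross-polytope is of order $\sqrt n$. For $n\ge3$ the sums of affine images of any one body are nowhere dense, also in the symmetric setting (see [4, Chapter 3] and [5]). The reason is that an indecomposable body can be close to a sum only if one of the terms has nearly the same shape. This argument loses accuracy each time the operation changes, so it does not control expressions of unbounded depth. Particular expressions of that kind have been studied, namely continued fractions [6, 7] and geometric means [8] of convex bodies. We have not found a treatment of the family of all such expressions.

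The first part of the paper (Sections 2–4) contains the positive results. Euclidean balls with the origin anywhere in their interiors generate a dense family in every dimension. Centered ellipsoids generate a dense family of symmetric bodies when $n\le3$. For every $n\ge2$ they approximate all symmetric bodies, in the limit, within the factor $1+1/(\sqrt n-1)$. The second addition thus reduces an error of order $\sqrt n$ to one of order at most $1/\sqrt n$.

The second part (Sections 5–7) shows that for $n\ge4$ the error does not vanish. We construct a functional which is locally convex with respect to both additions, and obtain from it an estimate that is independent of the length of the expression. It follows that the norm $\max\{\|x\|_\infty,\frac12\|x\|_1\}$ cannot be approximated from centered ellipsoids within a factor smaller than $1+n^{-\gamma}$. We also determine the symmetric polytopes that cannot be generated from symmetric bodies of other shapes, and prove that they are dense among symmetric bodies when $n\ge4$.

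## 2. Families generated by the two additions

We write $(x,y)$ and $\|x\|$ for the scalar product and norm of the Euclidean space $E_n$. A closed convex set $A\ni0$ has support function $h_A$ and gauge
$$g_A(x)=\inf\{\lambda>0\mid x\in\lambda A\}\in[0,+\infty].$$
The two additions are determined by
$$h_{A+B}=h_A+h_B,\qquad g_{A\oplus B}=g_A+g_B .$$

A *body* is a compact convex set with $0$ in its interior. Its *dilates* are the sets $\lambda K$ with $\lambda>0$. *Symmetric* always means $K=-K$, and $\mathcal K_s$ is the space of symmetric bodies with the Hausdorff metric. Since $g_K=h_{K^\circ}$, polarity interchanges the two additions. Polarity and both additions are continuous on bodies.

**Definition.** Let $\mathcal G$ be a nonempty family of bodies. The family $\langle\mathcal G\rangle$ *generated* by $\mathcal G$ is the smallest family that contains $\mathcal G$ and is closed under $+$, $\oplus$ and dilations. By $[\mathcal G]$ we denote the family of all Hausdorff limits of members of $\langle\mathcal G\rangle$, whether or not these limits are bodies.

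The family $[\mathcal G]$ is closed under limits, dilations and Minkowski addition. Call a closed convex set *admissible* for $\mathcal G$ if its gauge is the pointwise limit of a nonincreasing sequence of gauges of members of $[\mathcal G]$.

**Lemma 1.** *Dilates and inverse sums of admissible sets are admissible. A compact set is admissible if and only if it belongs to $[\mathcal G]$.*

*Proof.* Let $A,B\in[\mathcal G]$ and fix $D\in\mathcal G$. For $t>0$ the sets $A+tD$ and $B+tD$ are bodies in $[\mathcal G]$, so their inverse sum lies in $[\mathcal G]$ by continuity. As $t\downarrow0$ their gauges increase to $g_A$ and $g_B$. The inverse sums therefore decrease to $A\oplus B$, and $A\oplus B\in[\mathcal G]$. The first assertion follows.

If $U$ is compact and $g_{A_k}\downarrow g_U$, then the sets $A_k\subset U$ increase and their union contains $\{g_U<1\}$. Hence $A_k\to U$. The converse is trivial. ∎

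**Theorem 1.** *Let $\mathcal B$ be the family of Euclidean balls in $E_n$ that contain $0$ in their interiors. Then $[\mathcal B]$ contains every compact convex set containing $0$.*

*Proof.* For $y\ne0$ the half-space $H_y=\{x\mid(y,x)\le1\}$ is admissible, since its interior is an increasing union of interiors of balls from $\mathcal B$. If $A\in[\mathcal B]$, then $A\oplus H_{ty}$ decreases to $A\cap\{(y,\cdot)\le0\}$ as $t\to\infty$. Making finitely many such cuts in a centered ball, we find that all segments $[0,v]$ belong to $[\mathcal B]$. So does $\{0\}$.

It suffices to treat polytopes $Q=\operatorname{conv}\{0,v_1,\dots,v_m\}\neq\{0\}$. We use induction on $m$. Take any $y$ with $h_Q(y)=1$. Then
$$g_Q(x)-(y,x)=\inf\Big\{\sum_k c_k\big(1-(y,v_k)\big)\ \Big|\ x=\sum_k c_kv_k,\ c_k\ge0\Big\}.$$
This is the gauge of $U_y=Q_y+\operatorname{cone}\{v_k\mid (y,v_k)=1\}$, where $Q_y$ is the convex hull of $0$ and the points $v_k/(1-(y,v_k))$ with $(y,v_k)<1$. There are fewer than $m$ such points, so $Q_y\in[\mathcal B]$. Adding longer and longer segments to $Q_y$ shows that $U_y$ is admissible.

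If $h_Q(-y)=0$, then $(y,\cdot)\ge0$ wherever $g_Q$ is finite, and so $Q=U_y\oplus H_y$. Otherwise put $y'=-y/h_Q(-y)$ and write $0=\alpha y+(1-\alpha)y'$ with $0<\alpha<1$. Then $g_Q=\alpha g_{U_y}+(1-\alpha)g_{U_{y'}}$. In both cases Lemma 1 gives $Q\in[\mathcal B]$. ∎

## 3. Approximation of symmetric bodies

From now on all bodies are symmetric. Let $\mathcal E$ be the family of ellipsoids centered at $0$, and put
$$\delta_n=\sup_{K\in\mathcal K_s}\ \inf\{\delta\mid A\subset K\subset\delta A\ \text{ for some }A\in\langle\mathcal E\rangle\}.$$
The family $\langle\mathcal E\rangle$ is invariant under polarity and invertible linear maps. Thus $\delta_n$ is the greatest Banach–Mazur distance from a symmetric body to $\langle\mathcal E\rangle$. Passing to limits, we see that $[\mathcal E]$ is invariant under all linear maps of $E_n$.

We first show that one spare dimension is enough to generate any symmetric set.

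**Proposition 1.** *Every symmetric compact convex set contained in a hyperplane of $E_n$ belongs to $[\mathcal E]$.*

*Proof.* Centered balls of a subspace $H$ belong to $[\mathcal E]$, so $H$ is admissible. Since $A\oplus H=A\cap H$, the family $[\mathcal E]$ is closed under intersection with subspaces.

Let $A\in[\mathcal E]$ lie in $e_n^\perp$, and let $y\in e_n^\perp$. The set
$$(A+[-e_n,e_n])\cap\{x\mid (e_n,x)=(y,x)\}$$
belongs to $[\mathcal E]$. So does its orthogonal projection onto $e_n^\perp$, which is $A\cap\{|(y,\cdot)|\le1\}$. Starting from a large ball of $e_n^\perp$ and repeating this step, we obtain every symmetric $(n-1)$-dimensional polytope in $e_n^\perp$. It remains to take limits and rotations. ∎

**Theorem 2.** *For $n\ge2$,*
$$\delta_n\le1+\frac1{\sqrt n-1}.$$

*Proof.* We may assume that the unit ball is the ellipsoid of maximal volume in $K$. By John's theorem [9] there are unit vectors $z_k$ and weights $p_k>0$ such that
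$$h_K(z_k)=1,\qquad \sum_k p_k=1,\qquad \sum_k p_k(u,z_k)z_k=\frac un\quad\forall u\in E_n .$$
Let $\Pi_k$ be the orthogonal projection onto $z_k^\perp$. By Proposition 1, $A=\sum_k p_k\Pi_kK$ belongs to $[\mathcal E]$. Its support function is
$$h_A(u)=\sum_k p_k\,h_K\big(u-(u,z_k)z_k\big).$$
Convexity gives $h_A\ge(1-1/n)h_K$. The triangle and Cauchy–Schwarz inequalities give
$$h_A(u)\le h_K(u)+\sum_k p_k|(u,z_k)|\le h_K(u)+\frac{\|u\|}{\sqrt n}\le\Big(1+\frac1{\sqrt n}\Big)h_K(u).$$
The ratio of the two constants is $\sqrt n/(\sqrt n-1)$. ∎

## 4. Decomposable polytopes and the three-dimensional case

Let $P\in\mathcal K_s$ be a polytope with vertices $v_i$, and let $u_j$ be the vertices of $P^\circ$. Write $i\sim j$ if $(v_i,u_j)=1$. The normal cone of $P$ at $v_i$ is $\Gamma_i=\operatorname{cone}\{u_j\mid i\sim j\}$. Let $D(P)$ be the space of even functions that are linear on each $\Gamma_i$.

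We call $P$ *decomposable* if it is the Minkowski sum of two *symmetric* compact convex sets that are not multiples of $P$. The next lemma is the symmetric version of a standard description of summands (cf. [10]).

**Lemma 2.** *The polytope $P$ is decomposable if and only if $\dim D(P)\ge2$. In this case it is the sum of two symmetric polytopes, each with fewer vertices than $P$.*

*Proof.* If $P=A+B$, then the convex functions $h_A,h_B$ have a linear sum on $\Gamma_i$, and so both are linear there. This proves necessity.

Let $f\in D(P)$ equal $(X_i,\cdot)$ on $\Gamma_i$. It is convex exactly when $(X_i,u_j)\le f(u_j)$ for all $i\not\sim j$, and then it is the support function of $\operatorname{conv}\{X_i\}$. The convex elements of $D(P)$ therefore form a closed cone with $h_P$ in its interior. They are nonnegative, so the cone contains no line.

If $\dim D(P)\ge2$, it follows that $h_P$ is the sum of two nonzero boundary elements of this cone. Let $h_A$ be either of them. Then $(X_i,u_j)=h_A(u_j)$ for some $i\not\sim j$. The normal cone of $A$ at $X_i$ is thus larger than $\Gamma_i$, and shares an open set with another $\Gamma_k$. Hence $X_k=X_i$, and $A$ has fewer vertices than $P$. ∎

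The count used below is of the kind employed by Smilansky [10]. A similar count for a symmetric polytope and its polar appears in recent work on Mahler's inequality [11].

**Theorem 3.** *Every symmetric polytope in $E_3$ can be obtained from symmetric segments in finitely many steps, each of which forms a Minkowski sum or takes the polar of a three-dimensional polytope. Moreover, $\delta_n=1$ for $n\le3$.*

*Proof.* Symmetric polytopes of dimension at most two are sums of symmetric segments. Let $P$ be three-dimensional, with $f_0$ vertices, $f_1$ edges and $f_2$ facets. We use induction on $f_0+f_2$. Passing to the polar if necessary, assume that $f_0\ge f_2$.

An element of $D(P)$ is determined by its values at the $f_2/2$ pairs $\pm u_j$. Each pair of opposite vertices of degree $k$ imposes $k-3$ linear conditions on these values. By Euler's formula,
$$\dim D(P)\ge\frac{f_2}2-\frac{2f_1-3f_0}2=\frac{f_0-f_2}2+2\ge2 .$$
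Lemma 2 splits $P$ into two summands with fewer vertices. Every facet normal of a three-dimensional summand is a facet normal of $P$, so the induction hypothesis applies to such a summand.

Symmetric segments belong to $[\mathcal E]$, and so do the polars of bodies in $[\mathcal E]$. Hence for $n\le3$ the family $[\mathcal E]$ contains all symmetric polytopes, and $\delta_n=1$. ∎

## 5. Rigid configurations

A *configuration* is a pair of nonempty finite symmetric sets $\{v_i\}$, $\{u_j\}$ in $E_n$ with $(v_i,u_j)\le1$ for all $i,j$. We index them so that $v_{-i}=-v_i$ and $u_{-j}=-u_j$. If $(v_i,u_j)=1$, we write $i\sim j$ and call the two vectors *incident*.

Let $Z$ be the Euclidean space of tuples $\xi=(X_i;Y_j)$ of vectors in $E_n$ with $X_{-i}=-X_i$ and $Y_{-j}=-Y_j$. Put
$$\ell(\xi)=\big((X_i,u_j)+(v_i,Y_j)\big)_{i\sim j},$$
$$Z_+=\{\xi\mid Y_j\in\mathbb Ru_j\ \ \forall j\},\qquad Z_\oplus=\{\xi\mid X_i\in\mathbb Rv_i\ \ \forall i\}.$$
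The element $\xi_0=(v_i;-u_j)$ lies in both subspaces, and $\ell(\xi_0)=0$. Let $\pi$ be the orthogonal projection of $Z$ onto $\xi_0^\perp$.

**Definition.** Let $L\ge2$. The configuration is *$L$-rigid* if:

(a) the dimension $n$, the cardinalities of the two sets and the norms of their elements are at most $L$;

(b) for all $x\in E_n$, we have $\|x\|\le L\max_{i:\,i\sim j}|(v_i,x)|$ for each $j$, and $\|x\|\le L\max_{j:\,i\sim j}|(u_j,x)|$ for each $i$;

(c) $\|\pi\xi\|\le L\|\ell(\xi)\|$ for all $\xi\in Z_+\cup Z_\oplus$.

We measure how well a body $K\in\mathcal K_s$ fits such a configuration by
$$\varepsilon(K)=\log\max\Big\{\max_i g_K(v_i),\ \max_j h_K(u_j)\Big\},$$
$$d(K)=\min_{\lambda>0}\varepsilon(\lambda K)=\tfrac12\log\Big(\max_i g_K(v_i)\cdot\max_j h_K(u_j)\Big).$$
Both are nonnegative, because $g_K(v_i)h_K(u_j)\ge1$ when $i\sim j$.

**Theorem 4.** *There is an absolute constant $\kappa$ with the following property. Let the configuration be $L$-rigid, let $0<\rho\le L^{-\kappa}$, and let $\mathcal G\subset\mathcal K_s$. If $d\ge\rho$ on $\mathcal G$, then $d\ge L^{-\kappa}\rho^2$ on $\langle\mathcal G\rangle$.*

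In the rest of this section, $C$ and $C_0$ denote positive numbers bounded by an absolute power of $L$. The value of $C$ may change from line to line.

For a system of weights $w=(w_{ij})_{i\sim j}$ with $1\le w_{ij}\le2$, put
$$x_j=\sum_{i:\,i\sim j}w_{ij}v_i,\qquad y_i=\sum_{j:\,i\sim j}w_{ij}u_j .$$
Fix once and for all a smooth probability density $\theta$ with support in $(1,2)$. Writing $\partial_{ij}=\partial/\partial w_{ij}$, set
$$\varphi(w)=\prod_{i\sim j}\theta(w_{ij}),\qquad \mu=\varphi+\sum_{i\sim j}|\partial_{ij}\varphi| .$$
All integrals below are with respect to $w$. Note that $\int\mu\le C$. Define
$$a(K)=\int\sum_j g_K(x_j)\,\mu,\qquad b(K)=\int\sum_i h_K(y_i)\,\mu,\qquad W=\int\sum_{i\sim j}w_{ij}\,\mu,$$
$$V_i(K)=\int\nabla h_K(y_i)\,\varphi\ \in K,\qquad N_j(K)=\int\nabla g_K(x_j)\,\varphi\ \in K^\circ .$$
By (b) the linear maps $w\mapsto x_j$ and $w\mapsto y_i$ have rank $n$, so the gradients exist for almost all $w$. Since $\varphi$ is invariant under permutations of its arguments,
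$$\xi(K)=\big(V_i(K)-v_i;\ N_j(K)-u_j\big)$$
belongs to $Z$. For $i\sim j$, integration by parts gives
$$(v_i,N_j(K))=-\int g_K(x_j)\,\partial_{ij}\varphi, \tag{1}$$
and there is a similar formula for $(V_i(K),u_j)$. In particular, $\xi(K)$ is continuous in $K$.

**Lemma 3.** *Let $\varepsilon=\varepsilon(K)\le1$ and $\xi=\xi(K)$. Then:*

(i) *$\|\nabla g_K(x_j)-u_j\|$, $\|\nabla h_K(y_i)-v_i\|$ and $\|\xi\|$ are at most $C\varepsilon$;*

(ii) *$a(K)+b(K)\le2W-\|\ell(\xi)\|+C_0\varepsilon^2$;*

(iii) *if $\varepsilon=d(K)$, then $\varepsilon\le3L\|\pi\xi\|$.*

*Proof.* Write $N=\nabla g_K(x_j)\in K^\circ$ and $V=\nabla h_K(y_i)\in K$.

(i) We have $(v_i,N)\le e^\varepsilon$ for all $i$, whereas
$$\sum_{i:\,i\sim j}w_{ij}(v_i,N)=g_K(x_j)\ge e^{-\varepsilon}(x_j,u_j)=e^{-\varepsilon}\sum_{i:\,i\sim j}w_{ij}. \tag{2}$$
Hence $|(v_i,N-u_j)|\le C\varepsilon$ for $i\sim j$, and (b) bounds $\|N-u_j\|$. The bound for $V$ is proved in the same way, and the bound for $\xi$ follows by integration.

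(ii) For $i\sim j$ put
$$\ell_{ij}(w)=(V-v_i,u_j)+(v_i,N-u_j)=(V,N)-1-(V-v_i,N-u_j).$$
Since $(V,N)\le1$, part (i) gives $\ell_{ij}(w)\le C\varepsilon^2$. As $1\le w_{ij}\le2$, it follows that $w_{ij}\ell_{ij}(w)\le-|\ell_{ij}(w)|+C\varepsilon^2$. By Euler's identity for homogeneous functions,
$$\sum_j g_K(x_j)+\sum_i h_K(y_i)=\sum_{i\sim j}w_{ij}\big(2+\ell_{ij}(w)\big).$$
Integrate this against $\mu$. The assertion follows because $\mu\ge\varphi$ and the numbers $\int\ell_{ij}\varphi$ are the components of $\ell(\xi)$.

(iii) By (b), both $K$ and $K^\circ$ contain the centered ball of radius $1/(3L)$. Thus $g_K,h_K\le3L\|\cdot\|$. Write $\xi=s\xi_0+\pi\xi$. If $s\ge0$, the inclusions $V_i(K)\in K$ give $(1+s)g_K(v_i)\le1+3L\|\pi\xi\|$ for all $i$. If $s\le0$, the inclusions $N_j(K)\in K^\circ$ give $(1-s)h_K(u_j)\le1+3L\|\pi\xi\|$ for all $j$. When $\varepsilon=d(K)$, both $\max_i g_K(v_i)$ and $\max_j h_K(u_j)$ equal $e^\varepsilon$. In either case, therefore, $e^\varepsilon\le1+3L\|\pi\xi\|$. ∎

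The *Minkowski segment* joining $A$ and $B$ consists of the bodies $(1-t)A+tB$ with $0\le t\le1$. The *inverse segment* consists of the bodies with gauges $(1-t)g_A+tg_B$. The family
$$\mathcal U_r=\{K\mid\varepsilon(K)\le r\}=\big\{K\mid e^{-r}\operatorname{conv}\{v_i\}\subset K\subset e^r(\operatorname{conv}\{u_j\})^\circ\big\}$$
contains both segments joining any two of its members.

We want to cancel the term $C_0\varepsilon^2$ in (ii) by a correction that does not spoil convexity along these segments. For this we use an indefinite quadratic form which is nonnegative in the relevant directions, a device familiar from compensated compactness [12]. Put
$$q(\xi)=9L^2(C_0+1)\big(2L^2\|\ell(\xi)\|^2-\|\pi\xi\|^2\big).$$
The form $q$ depends only on $\pi\xi$. By (c), $q(\zeta)\ge\|\pi\zeta\|^2$ for $\zeta\in Z_+\cup Z_\oplus$. For such $\zeta$ and any $\eta\in Z$, therefore,
$$q(\zeta+\eta)\ge\|\pi\zeta\|^2-C\|\pi\zeta\|\|\eta\|-C\|\eta\|^2\ge-C\|\eta\|^2. \tag{3}$$
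The functional we need is
$$\Psi(K)=a(K)+b(K)-2W+q(\xi(K)).$$

**Lemma 4.** *There is a number $r$ with $1/C\le r\le1/2$ such that:*

(i) *$\Psi(K)\le-d(K)^2$ whenever $\varepsilon(K)=d(K)\le r$;*

(ii) *$\Psi(K)\ge-Cd(K)$ for $K\in\mathcal U_r$;*

(iii) *$\Psi$ is convex along every Minkowski segment and every inverse segment in $\mathcal U_r$.*

*Proof.* (i) By Lemma 3(i), $\|\ell(\xi(K))\|\le Cr$. If $r$ is a sufficiently small fixed power of $1/L$, the positive term of $q(\xi(K))$ is thus at most $\|\ell(\xi(K))\|$. By Lemma 3(iii), the negative term is at most $-(C_0+1)\varepsilon(K)^2$. Now apply Lemma 3(ii).

(ii) Write $K=\lambda K_0$ with $\varepsilon(K_0)=d(K)=d$. Then $|\log\lambda|\le r$. By (2) and its counterpart for support functions,
$$a(K)+b(K)\ge(\lambda^{-1}+\lambda)e^{-d}W\ge2W-Cd .$$
By Lemma 3(i) for $K_0$, the element $\xi(K)$ is within $Cd$ of $\big((\lambda-1)v_i;(\lambda^{-1}-1)u_j\big)\in Z_+$. Hence (3) gives $q(\xi(K))\ge-Cd^2$.

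(iii) The construction is unchanged if we pass to polars and interchange the two sets of the configuration. It is therefore enough to consider $K_t=(1-t)A+tB$. Since $\Psi$ is continuous, we may assume that $A,B$ lie in $\mathcal U_{2r}$ and have smooth boundaries of positive curvature [4, Section 3.4]. Then $g=g_{K_t}(x)$ is smooth in $(t,x)$ for $x\ne0$.

Let a dot denote differentiation in $t$, and let $H\ge0$ be the Hessian of $g$ in $x$. Put
$$f=h_B-h_A,\qquad \omega=-f(\nabla g),\qquad z=(\nabla f)(\nabla g).$$
Then $(z,\nabla g)=-\omega$ and $\nabla\omega=-Hz$. Differentiate the identity $h_{K_t}(\nabla g)=1$ in $t$. Since $(\nabla h_{K_t})(\nabla g)=x/g$ and $(x,\nabla\dot g)=\dot g$, we obtain $\dot g=g\omega$. Consequently
$$\nabla\dot g=\omega\nabla g-gHz,\qquad \dot\omega=-(z,\nabla\dot g)=\omega^2+g(Hz,z), \tag{4}$$
$$\ddot g=2g\omega^2+g^2(Hz,z)\ge0. \tag{5}$$

Along the segment, $b$ and the $V_i$ are affine in $t$, while $\ddot a=\int\sum_j\ddot g(x_j)\mu\ge0$. By (1) and (5), $|(v_i,\ddot N_j)|\le\ddot a$ for $i\sim j$. Hence
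$$\|\ddot\xi\|\le C\ddot a. \tag{6}$$

We next show that $\dot\xi$ is close to $Z_+$. In the following integrals the functions are evaluated at $x_j$. Put $s_j=\int\omega\varphi$, and note that $s_{-j}=s_j$. By (4),
$$\dot N_j-s_ju_j=\int\omega(\nabla g-u_j)\varphi-\int gHz\,\varphi. \tag{7}$$
By (2) we have $g\ge1/e$, so (5) gives $\omega^2\le2\ddot g$. By Lemma 3(i), the first integral in (7) has squared norm at most $Cr^2\ddot a$.

For $i\sim j$, integration by parts gives
$$\int(Hv_i,v_i)\varphi=-\int(\nabla g-u_j,v_i)\,\partial_{ij}\varphi\le Cr .$$
By (b), $\operatorname{tr}H\le L^2\sum_{i:\,i\sim j}(Hv_i,v_i)$, and so $\int(\operatorname{tr}H)\varphi\le Cr$. Since $\|Hz\|^2\le(\operatorname{tr}H)(Hz,z)$, the second integral in (7) has squared norm at most
$$\int(\operatorname{tr}H)\varphi\cdot\int g^2(Hz,z)\varphi\le Cr\,\ddot a .$$

Thus $\operatorname{dist}(\dot\xi,Z_+)^2\le Cr\ddot a$, and (3) gives $q(\dot\xi)\ge-Cr\ddot a$. Let $q(\cdot,\cdot)$ be the bilinear form of $q$. Using (6) and $\|\xi\|\le Cr$, we conclude that
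$$\ddot\Psi=\ddot a+2q(\dot\xi)+2q(\xi,\ddot\xi)\ge(1-Cr)\,\ddot a .$$
This is nonnegative when $r$ is a sufficiently small fixed power of $1/L$. ∎

*Proof of Theorem 4.* Let $0<\rho\le r$. Let $\mathcal S$ consist of the dilates of those $K\in\mathcal U_r$ for which $\Psi(K)\le-\rho^2$. A sum of either kind of dilates of two bodies is a dilate of a point on the corresponding segment. By Lemma 4(iii), $\mathcal S$ is therefore closed under both additions. By Lemma 4(i) it contains every body with $d=\rho$. By Lemma 4(ii), $d\ge\rho^2/C$ on $\mathcal S$.

We claim that $\mathcal F=\mathcal S\cup\{K\mid d(K)\ge\rho\}$ is also closed under both additions. Let $K_t$ be a segment of either kind with endpoints in $\mathcal F$. We must show that $K_{1/2}\in\mathcal F$, and may assume that $d(K_{1/2})<\rho$.

Let $\alpha<1/2<\beta$ be the endpoints of the maximal subinterval of $[0,1]$ around $1/2$ on which $d(K_t)<\rho$. Either $d(K_\alpha)=\rho$, or $K_\alpha=K_0$ is a member of $\mathcal F$ with $d<\rho$. In both cases $K_\alpha\in\mathcal S$. Likewise $K_\beta\in\mathcal S$, and hence $K_{1/2}\in\mathcal S$. This proves the claim.

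It follows that $\langle\mathcal G\rangle\subset\mathcal F$, and so $d\ge\rho^2/C$ on $\langle\mathcal G\rangle$. ∎

## 6. A lower bound for the approximation factor

We apply Theorem 4 to the intersection of a cube and a cross-polytope,
$$P_n=\{x\mid\|x\|_\infty\le1,\ \|x\|_1\le2\}.$$
For $n=4$ this is the regular 24-cell.

**Theorem 5.** *There is an absolute constant $\gamma$ such that, for $n\ge4$, the inclusions $A\subset P_n\subset\delta A$ with $A\in\langle\mathcal E\rangle$ imply $\delta\ge1+n^{-\gamma}$. Consequently*
$$1+n^{-\gamma}\le\delta_n\le1+\frac1{\sqrt n-1}\qquad(n\ge4).$$

*Proof.* In this proof $i,j,k,l$ denote distinct coordinate indices. For $I\subset\{1,\dots,n\}$, let $\sigma_I$ have coordinates $-\frac12$ on $I$ and $\frac12$ elsewhere. Consider the configuration
$$v\in\{\pm e_i\pm e_j\}\subset P_n,\qquad u\in\{\pm e_i\}\cup\{\pm\sigma_I\mid |I|\le2\}\subset P_n^\circ .$$
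We show that it is $L$-rigid with $L$ bounded by a fixed power of $n$. Condition (a) is clear.

*Condition (b).* The vector $u=e_i$ is incident to all $e_i\pm e_j$. The vector $u=\sigma_I$ is incident to all $\tau_ie_i+\tau_je_j$, where the $\tau_i$ are the signs of its coordinates. The vector $v=e_j\pm e_i$ is incident to $e_j$ and $\pm e_i$. It is also incident to $\sigma_I$ and $\sigma_{I\cup\{k\}}=\sigma_I-e_k$, where $I=\emptyset$ for the upper sign and $I=\{i\}$ for the lower. In every case, each coordinate vector is a combination of at most three incident vectors with coefficients of modulus at most $1$. So (b) holds for $L\ge3\sqrt n$.

In checking (c), we write $\approx$ for equality up to $\|\ell(\xi)\|$ times a fixed power of $n$.

*Condition (c) on $Z_+$.* Here $Y_u=-s(u)u$ with $s$ even, and $(X_v,u)\approx s(u)$ for incident pairs. It suffices to find a number $t$ with $s(u)\approx t$ for all $u$. Indeed, (b) then gives $X_v\approx tv$, so that $\xi\approx t\xi_0$.

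Put $\Delta_{ik}=s(\sigma_i)-s(\sigma_{ik})$. The vector $v=e_j-e_i$ is incident to $\sigma_i$, $\sigma_{ik}$, $-\sigma_j$ and $-\sigma_{jk}$. Hence
$$\Delta_{ik}\approx(X_v,e_k)\approx-\Delta_{jk}.$$
There are at least three indices other than $k$, so these relations force $\Delta_{ik}\approx0$ and $(X_v,e_k)\approx0$. Thus $s(\sigma_i)\approx s(\sigma_{ik})\approx s(\sigma_k)\approx t$ for a single number $t$. Moreover,
$$t\approx(X_v,\sigma_i)\approx\tfrac12\big(s(e_i)+s(e_j)\big)$$
for all $i\neq j$, whence $s(e_i)\approx t$. Finally, $\sigma_\emptyset+\sigma_{kl}=\sigma_k+\sigma_l$, and these four vectors are incident to $e_i+e_j$. This gives $s(\sigma_\emptyset)\approx t$.

*Condition (c) on $Z_\oplus$.* Now $X_v=-s(v)v$ with $s$ even, and $(v,Y_u)\approx s(v)$ for incident pairs. Again it suffices to show that $s$ is approximately constant. We have
$$s(e_i+e_j)+s(e_i-e_j)\approx2(e_i,Y_{e_i}).$$
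The left side is symmetric in $i$ and $j$, so all these sums are $\approx2t$ for a single number $t$. Putting $p_{ij}=s(e_i+e_j)-t$, we get $s(\tau_ie_i+\tau_je_j)\approx t+\tau_i\tau_jp_{ij}$ for all signs $\tau_i,\tau_j$.

Every pattern of signs on four coordinates occurs in some $u=\pm\sigma_I$. The linearity of $(\cdot,Y_u)$ therefore gives
$$\tau_i\tau_jp_{ij}+\tau_k\tau_lp_{kl}\approx\tau_i\tau_kp_{ik}+\tau_j\tau_lp_{jl}$$
for all sixteen patterns. Multiplying by $\tau_i\tau_j$ and averaging, we obtain $p_{ij}\approx0$. This completes the proof of rigidity.

Now let $K\in\mathcal E$ be dilated so that $\varepsilon(K)=d(K)=d$. Then $g_K(e_1\pm e_2)\le e^d$ and $g_K(e_1),g_K(e_2)\ge e^{-d}$. The parallelogram law yields $2e^{2d}\ge4e^{-2d}$, that is, $d\ge\frac14\log2$. Theorem 4 with $\rho=\min\{L^{-\kappa},\frac14\log2\}$ shows that $d\ge n^{-\gamma}$ on $\langle\mathcal E\rangle$ for an absolute $\gamma$. On the other hand, $A\subset P_n\subset\delta A$ implies $d(A)\le\frac12\log\delta$. This proves the lower bound, and the upper bound is Theorem 2. ∎

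**Remark.** In [1] the inverse sum is expressed through unions and intersections. Conversely, for $n\ge4$ the intersection of symmetric bodies cannot be recovered from the two additions, even with the help of polarity, linear maps of $E_n$ and limits. Indeed, the cube and the cross-polytope belong to $[\mathcal E]$, whereas $P_n$ does not.

The two bounds in Theorem 5 have different exponents, and we have not determined the exact order of $\delta_n-1$.

## 7. Indispensable bodies

We finally replace the ellipsoids by an arbitrary family of symmetric bodies.

**Definition.** A body $K\in\mathcal K_s$ is *indispensable* if, for every $\mathcal G\subset\mathcal K_s$ with $K\in[\mathcal G]$, the body $K$ is a limit of dilates of members of $\mathcal G$.

**Theorem 6.** *A polytope $P\in\mathcal K_s$ is indispensable if and only if neither $P$ nor $P^\circ$ is decomposable into symmetric summands.*

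*Proof.* If $P=A+B$ is a decomposition, then $P$ is generated by the bodies $A+P$ and $B+P$, neither of which is a dilate of $P$. A decomposition of $P^\circ$ is handled by polarity.

Conversely, suppose that neither polytope is decomposable. Take the configuration formed by the vertices of $P$ and $P^\circ$. Conditions (a) and (b) hold for large $L$.

Let $\xi\in Z_+$ and $\ell(\xi)=0$. Writing $Y_j=-s_ju_j$, we have $(X_i,u_j)=s_j$ for $i\sim j$. The functions $(X_i,\cdot)$ on the cones $\Gamma_i$ thus fit together to form an element of $D(P)$. By Lemma 2 this element is a multiple of $h_P$, so $\xi\in\mathbb R\xi_0$. The same argument for $P^\circ$ applies to $Z_\oplus$. As $Z$ is finite-dimensional, (c) holds for large $L$.

For this configuration $e^{-\varepsilon(K)}P\subset K\subset e^{\varepsilon(K)}P$. If $P$ is not a limit of dilates of members of $\mathcal G$, then $d$ is therefore bounded away from zero on $\mathcal G$. By Theorem 4 the same is true on $\langle\mathcal G\rangle$. Since $d$ is continuous and $d(P)=0$, we have $P\notin[\mathcal G]$. ∎

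To find such polytopes we use a familiar type of criterion (see [13, 14]). Call a family of 3-cycles in a graph *linked* if any two of its members are joined by a chain of members in which consecutive cycles share an edge.

**Lemma 5.** *Suppose that the graph of a polytope $P\in\mathcal K_s$ contains a linked family of 3-cycles whose vertex set is symmetric and meets every facet. Then $P$ is not decomposable.*

*Proof.* Let $f\in D(P)$ equal $(X_i,\cdot)$ on $\Gamma_i$. If $[v_i,v_k]$ is an edge, then $\Gamma_i\cap\Gamma_k$ spans $(v_i-v_k)^\perp$, so $X_i-X_k$ is a multiple of $v_i-v_k$. The three multipliers in a 3-cycle coincide, because its vertices are not collinear. Hence $X_i=tv_i+z$ on the vertex set of the family, and $z=0$ by symmetry. This set meets every facet, so $f(u_j)=t$ for all $j$. Thus $f=th_P$, and Lemma 2 applies. ∎

**Proposition 2.** *For $n\ge4$, the indispensable polytopes are dense in $\mathcal K_s$.*

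*Proof.* Symmetric simplicial polytopes are dense in $\mathcal K_s$. Let $Q_0$ be one of them. Perform a stellar subdivision at each facet of $Q_0$, and then at each $(n-2)$-face of $Q_0$. Each subdivision is realized by adding a point just outside the centroid of the face, and we treat opposite faces together. This gives a symmetric simplicial polytope $Q\supset Q_0$, as close to $Q_0$ as we wish.

Call the vertices of $Q_0$ *black* and the new vertices *white*. Every facet of $Q$ has vertices of both colors, and the white vertices span a connected subgraph. Since $n-2\ge2$, every edge of $Q_0$ is an edge of $Q$.

Give the facets of $Q^\circ$ the corresponding colors, and treat the white facets $F$ one after another. Choose an $(n-2)$-face shared by $F$ and a black facet. Near a relative interior point of this face, add a point $p_F$ which lies in the hyperplane of the black facet, beyond $F$, and beneath all other facets of the current polytope. We may take $p_{-F}=-p_F$ at the next step, because $-p_F$ is beneath every facet containing $p_F$.

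We use the beneath–beyond theorem [15, Theorem 5.2.1]. When a point is added, a face survives if it lies in a facet that the point is beneath. If it also lies in a facet that the point is beyond, then its convex hull with the point is a face as well. Every vertex and every edge lies in at least three facets. At each step, therefore, all vertices and edges survive, and $p_F$ is joined by an edge to every vertex of $F$. The untreated white facets survive, and the black facets can only grow within their hyperplanes. Let $R$ be the final polytope.

The 3-cycles formed by the points $p_F$ and the edges of the corresponding facets $F$ cover all vertices of $R$. They are linked, since each $F$ has a connected graph, adjacent white facets share an edge, and the white facets are connected by adjacency. By Lemma 5, $R$ is not decomposable.

The black hyperplanes support $R$, so $Q_0\subset R^\circ\subset Q$. The edges of $Q_0$, being edges of $Q$, are therefore edges of $R^\circ$. The boundaries of the 2-faces of $Q_0$ form a linked family of 3-cycles. Every vertex of $R$ lies in a black hyperplane, so every facet of $R^\circ$ contains a vertex of $Q_0$. By Lemma 5, $R^\circ$ is not decomposable either. By Theorem 6, $R^\circ$ is indispensable, and it is as close to $Q_0$ as we wish. ∎

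**Theorem 7.** *Let $n\ge4$, and let $\mathcal G\subset\mathcal K_s$ be invariant under dilations. Then, in the space $\mathcal K_s$,*
$$\operatorname{int}\operatorname{cl}\langle\mathcal G\rangle=\operatorname{int}\operatorname{cl}\mathcal G .$$
*In particular, $\langle\mathcal G\rangle$ is dense only if $\mathcal G$ is dense, and is nowhere dense if $\mathcal G$ is nowhere dense.*

*Proof.* Let $\mathcal O$ be an open subset of $\operatorname{cl}\langle\mathcal G\rangle$. The indispensable polytopes in $\mathcal O$ belong to $\operatorname{cl}\mathcal G$, and by Proposition 2 they are dense in $\mathcal O$. Hence $\mathcal O\subset\operatorname{cl}\mathcal G$. The opposite inclusion is trivial. ∎

**Example.** Let $n\ge4$. The invertible linear images of one symmetric body form a closed subset of $\mathcal K_s$. This subset has no interior, since it cannot contain both a polytope and a smooth body. By Theorem 7, finitely many symmetric bodies generate only a nowhere dense family under the two additions, polarity and invertible linear maps. In particular, $\langle\mathcal E\rangle$ is nowhere dense for every $n\ge4$, although $\delta_n\to1$.
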